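# The Price of Learning to Propose Questions for Entropy Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy Search draws $j$ candidate questions independently from a learned policy, scores them, and asks the best. Its analysis assumes a rate at which this policy improves. We determine what learning can achieve when scores are exact and the policy is a mixture of $N$ base proposers over $K$ questions. An agent that evaluates $k$ questions per turn is compared, turn by turn, with Entropy Search run on the best mixture. Sublinear regret is possible exactly when $k\ge K(1-(1-1/K)^j)$, and one further evaluation makes regret independent of the horizon. For $j\le k$ and $2\le k\le K/30$, with $N$ and the horizon sufficiently large, the minimax regret is
$$\Theta\!\left(\frac{jK\ln N}{k\ln(k/j)+k^2/K}\right).$$
Regret is therefore bounded even at equal budgets $j=k\ge2$, although it grows as $\sqrt T$ at $j=k=1$. The threshold rests on a sampling lemma that replaces independent draws by a random set of optimal worst-case size.

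## 1 Introduction

An agent that gathers context before acting must decide what to ask. Scoring every possible question is expensive, so Entropy Search [Anonymous, 2025] scores only a sample drawn from a trainable policy. For a fixed policy, Lemma 3.8 of that paper shows that the suboptimality of the chosen question falls exponentially in the sample size. For a learned policy, its Theorem 3.7 assumes that the remaining entropy gap decays polynomially. The cost of learning the policy is left open.

This leads to our question: *how many evaluations, and how much regret, does it take to match Entropy Search equipped with the best policy in a class?* Independent sampling produces duplicates, and a learner can spend the evaluations that these would waste. We show that this small saving can pay for all of its exploration. Our contributions, for exact scores and mixtures of finitely many proposers, are as follows.

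- We find the exact budget needed for sublinear regret, and the budget needed for bounded regret to within one evaluation. Both can be smaller than the benchmark's sample size.
- We determine the minimax regret up to universal constants when $j\le k$, $2\le k\le K/30$, and the class and horizon are large. We also find its leading constant when $j\ll k\ll K$.

## 2 Background

There are $K\ge2$ questions and $N$ base proposers. At turn $t$, the environment uses the past to choose distributions $\pi_{t,1},\dots,\pi_{t,N}$ on $[K]$ and scores $v_t\in[0,1]^K$. The agent sees the distributions. It evaluates a set $C_t$ of at most $k\le K$ questions, adaptively if it wishes, and sees their scores. It then asks the best evaluated question and earns its score.

In Entropy Search, $v_t(a)$ is the expected reduction in outcome entropy from asking $a$. We divide it by $\ln|\mathcal A|$, where $\mathcal A$ is the action set.

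Weights $\omega$ in the simplex $\Delta_N$ define the policy $\pi_t^\omega=\sum_i\omega_i\pi_{t,i}$. Let $F_j(\pi,v)$ be the expected largest score among $j$ independent draws from $\pi$. The regret is
$$R_T=\sup_{\omega\in\Delta_N}\mathbb E\sum_{t=1}^T\Big[F_j(\pi^\omega_t,v_t)-\max_{a\in C_t}v_t(a)\Big].$$
Let $V_T$ be its minimax value over agents and environments. The benchmark $j=1$ is the ReAct baseline of Anonymous [2025]. The case $j=k=1$ is bandits with expert advice, where regret has order $\sqrt T$ for fixed $K,N\ge2$.

Finally, let
$$D_j=K\big(1-(1-1/K)^j\big)$$
be the expected number of distinct values among $j$ uniform draws.

## 3 Learning the Question Policy

### 3.1 The Number of Evaluations Needed

We first ask how many evaluations can replace $j$ draws from a known policy. Discarding duplicates is not enough, because the number of distinct draws fluctuates and the budget is a hard limit.

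**Lemma 3.1 (Compression of Independent Draws).** *Let $\mu\in\Delta_K$, $m\ge1$ and $r\in[0,1]$, and let $d\ge D_m+r$ be an integer. There is a random set $C$, always of size at most $d$, such that for every $S\subseteq[K]$,*
$$\mathbb P(C\cap S=\emptyset)\le(1-\mu(S))^m\,(1-r|S|/K).$$

For $r=0$ the size is optimal: when $\mu$ is uniform, the singletons $S$ force $\mathbb E|C|\ge D_m$. The proof is in Appendix 5.4.

**Theorem 3.2 (Budget Threshold).** *Fix $K,k,j,N$.*

1. *If $k<D_j$, then $V_T\ge(D_j-k)T/K$.*
2. *If $k\ge D_j$, then $V_T=o(T)$.*
3. *If $k>1+D_{j-1}$, then for all $T$,*
$$V_T\le\frac{8j^3K^3\ln N}{\min\{1,\,k-1-D_{j-1}\}}.$$

The proof is in Appendix 5.5. Since $D_{j-1}<D_j$, part 3 covers every $k\ge\lceil D_j\rceil+1$, and it often covers $\lceil D_j\rceil$ as well.

For example, the Fermi runs of Anonymous [2025] draw $j=32$ candidates among $K=20$ variables. Here $D_{32}\approx16.13$ and $D_{31}\approx15.92$. Minimax regret is linear with 16 evaluations and bounded with 17.

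### 3.2 The Minimax Rate

For $j\le k$, define
$$\Gamma=\frac{jK}{k\ln(k/j)+k^2/K}.$$

**Theorem 3.3 (Minimax Regret).** *There is a universal constant $c$ such that the following hold for $1\le j\le k\le K$ with $k\ge2$.*

1. *For all $N$ and $T$, $V_T\le c\,\Gamma\ln N$.*
2. *If $K\ge30k$, $\ln N\ge c\ln^2K$ and $T\ge K^4\ln N$, then $V_T\ge\Gamma\ln N/c$.*
3. *If $k/j$, $K/k$ and $\ln N/\ln^2K$ tend to infinity, and $T\ge K^4\ln N$, then $V_T=(1+o(1))\,\Gamma\ln N$.*

The proof is in Appendix 5.7. The agent in part 1 runs in polynomial time and does not need to know $T$. Under the conditions of part 2, the theorem gives these rates.

| Benchmark sample size | Order of minimax regret |
|---|---|
| $j=k$ | $K^2\ln N/k$ |
| $j=k-1$, with $k\le\sqrt K$ | $kK\ln N$ |
| $j=k/2$ | $K\ln N$ |
| $j=1$ | $K\ln N/(k\ln k)$ |

### 3.3 Consequences for Entropy Search

The last row limits the benefit of search. Its advantage over ReAct is exponential in $k$ for a fixed policy, but the cost of catching up with the best ReAct policy falls only as $1/(k\ln k)$.

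The upper bounds can replace the assumed decay rate. Suppose each user is asked one question. Let $\epsilon_t$ be the outcome entropy after that question minus the entropy under full context, both in the model that supplies the scores. Let $\epsilon^\omega_t$ be the benchmark's gap. By the definition of regret,
$$\sum_t\mathbb E\epsilon_t\le\sum_t\mathbb E\epsilon_t^\omega+R_T\ln|\mathcal A|.$$
If some $\omega$ closes the gap, $j\le k$ and $k\ge2$, then Cauchy–Schwarz gives
$$\sum_t\mathbb E\sqrt{\epsilon_t}\le\sqrt{c\,\Gamma T\ln N\ln|\mathcal A|}.$$
This is the sum that Anonymous [2025] bounds by $O(\sqrt T)$ after assuming $\mathbb E\epsilon_t=O(1/t)$. We make no claim about the other term in that paper's regret bound.

## 4 Conclusion, Limitations, and Future Work

Avoiding duplicates lets an agent match an optimally weighted Entropy Search at bounded total cost, sometimes with fewer evaluations than the benchmark has samples.

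Our scores are exact, so Monte Carlo error is not covered. In longer dialogues, we compare questions on the turns the agent actually visits, which does not compare the final entropies of different dialogues. For $j>k$, the optimal rate remains open. So does boundedness at the single budget $k=\lceil D_j\rceil$, when neither Theorem 3.2(3) nor Theorem 3.3 applies. We give no efficient implementation of Lemma 3.1.

## References

Anonymous. Gathering context that supports decisions via entropy search with language models. Submitted to the EXAIT Workshop at ICML, 2025.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

C. Chakraborty and C. Ma. The statistical benefits of multiple responses for learning from demonstrations. arXiv:2609.33291, 2026.

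Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

B. Efron. Increasing properties of Pólya frequency functions. *Annals of Mathematical Statistics*, 1965.

D. Falck and T. Orton. Trading off resource budgets for improved regret bounds. *NeurIPS*, 2022.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. *NeurIPS*, 2024.

S. Pasteris, A. Rumi, F. Vitale, and N. Cesa-Bianchi. Sum-max submodular bandits. *AISTATS*, 2024.

R. Pemantle. Towards a theory of negative dependence. *Journal of Mathematical Physics*, 2000.

## 5 Theoretical Results

Write $\mathsf u$ for the uniform distribution on $[K]$, $e_a$ for a coordinate vector, and $x_+=\max(x,0)$. We take $0^0=1$.

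### 5.1 From One Turn to Many

A *rule* takes $p\in\Delta_K$ and performs a random experiment that does not depend on the scores. The experiment produces a set $C$ with $|C|\le k$. For each $S\subseteq[K]$, it also produces a vector $g=g(S)\in\mathbb R^K$ that depends on $S$ only through $S\cap C$. For $\pi\in\Delta_K$, write
$$f=\mathbb P(C\cap S=\emptyset),\qquad\delta=1-p(S),\qquad z=1-\pi(S).$$
The rule is *$\eta$-safe* if, for all $p,S,\pi$,
$$f-z^j\le\mathbb E\langle\pi,g\rangle-\frac1\eta\,\mathbb E\sum_ap_a(e^{\eta g_a}-1).\tag{1}$$

**Lemma 5.1 (Reduction).** *If an $\eta$-safe rule exists, then $V_T\le\ln N/\eta$ for all $T$.*

*Proof.* Start with uniform weights $w_1\in\Delta_N$. At turn $t$, apply the rule to $p=\pi_t^{w_t}$. Let $S_\tau=\{a:v_t(a)>\tau\}$. The observed scores determine $\bar g_t=\int_0^1g(S_\tau)\,d\tau$. Update
$$w_{t+1,i}=w_{t,i}\,e^{\eta\langle\pi_{t,i},\bar g_t\rangle}/Z_t,$$
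where $Z_t$ normalizes the weights. By Jensen's inequality,
$$\ln Z_t\le Z_t-1\le\int_0^1\sum_ap_a(e^{\eta g_a(S_\tau)}-1)\,d\tau.$$
Take $S=S_\tau$ and $\pi=\pi_t^\omega$ in (1), and integrate over $\tau$. The left side becomes the conditional expected regret of turn $t$. The right side is at most the conditional expectation of $\langle\pi_t^\omega,\bar g_t\rangle-\eta^{-1}\ln Z_t$. These last quantities sum over $t$ to
$$\eta^{-1}\sum_i\omega_i\ln(Nw_{T+1,i})\le\ln N/\eta.\qquad\square$$

We use two elementary facts. First, $e^y\le1+y+y^2$ for $y\le1$. So if all $\eta g_a\le1$ and $\mathbb E\langle p,g\rangle=0$, then (1) follows from
$$f-z^j\le\mathbb E\langle\pi,g\rangle-\eta\,\mathbb E\sum_ap_ag_a^2.\tag{2}$$
Second, let $Q=c_1\cdots c_{j-1}$ with all $c_i\ge0$. The AM–GM inequality for $z^j,Qc_1,\dots,Qc_{j-1}$ gives
$$jQz\le z^j+Q\sum_ic_i.\tag{3}$$

### 5.2 Spare Evaluations

**Lemma 5.2 (Many Spares).** *If $m\ge2$ is an integer and $mj<k$, then $V_T\le\dfrac{jK\ln N}{(k-mj)\ln m}$.*

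*Proof.* Draw $j$ groups of $m$ independent samples from $p$, and a uniform subset $U$ of size $k-mj$. Put $\rho=|U|/K$, $\eta=\rho\ln m/j$ and $\phi=\delta^m$. If groups $2,\dots,j$ all miss $S$, set
$$g_a=\frac j\rho\,\mathbf 1[a\in U]\,\big(\mathbf 1[a\in S]-\mathbf 1[\text{group 1 meets }S]\big).$$
Otherwise set $g=0$. By convexity,
$$\mathbb E\langle\pi,g\rangle=j\phi^{j-1}(\phi-z)\ge\phi^j-z^j\ge f-z^j.$$
Since $\eta g_a\in\{0,\pm\ln m\}$,
$$\mathbb E\sum_ap_a(e^{\eta g_a}-1)=\rho\phi^{j-1}(m-1)\Big[(1-\delta)\delta^m-\frac{\delta(1-\delta^m)}m\Big].$$
This is nonpositive because $1-\delta^m\ge m(1-\delta)\delta^{m-1}$. Hence (1) holds. $\square$

**Lemma 5.3 (Few Spares).** *If $s=\min(k-j,j)\ge1$, then $V_T\le16jK\ln N/s$.*

*Proof.* Let $q=(p+\mathsf u)/2$. Take $j$ main draws from $p$ and $s-1$ spare draws from $q$, all independent. Toss a fair coin, and add a main draw on heads or a spare draw on tails.

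Set $g=0$ except in the following two cases. In both, exactly one of the $j+s$ draws lands in $S$, at a question $a$.

- If that draw has the same type as the added draw, set $g=2j\,e_a/((j+1)p_a+sq_a)$.
- If it is a main draw and the added draw is a spare with value $b$, set $g=-2e_b/q_b$.

Put $x=p(S)$, $\sigma=q(S)$ and $Q=\delta^{j-1}(1-\sigma)^{s-1}$. The first case occurs at a given $a\in S$ with probability $\frac12((j+1)p_a+sq_a)\delta Q$. The second occurs at a given $b\notin S$ with probability $\frac12q_bjxQ$.

Thus $\mathbb Eg$ equals $j\delta Q$ on $S$ and $-jxQ$ off $S$. It follows that $\mathbb E\langle\pi,g\rangle=jQ(\delta-z)$ and $\mathbb E\langle p,g\rangle=0$. Using $q_b\ge1/(2K)$,
$$\mathbb E\sum_ap_ag_a^2\le2j\delta Q|S|+4jKx\delta Q\le8jK\sigma\delta Q.$$

The miss probability is $f=\delta Q(1-(x+\sigma)/2)$. Apply (3) with $s-1$ factors $\delta(1-\sigma)$ and $j-s$ factors $\delta$. This gives
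$$f-z^j\le jQ(\delta-z)-(s-\tfrac12)\sigma\delta Q.$$
So (2) holds with $\eta=s/(16jK)$. Also $g_a\le4jK/s$, so $\eta g_a\le1$. $\square$

### 5.3 Paying for Exploration with Duplicates

We now split the evaluations into two parts. The *anchors* cover slightly better than independent draws would. The *scouts* spend that surplus on exploration.

**Lemma 5.4 (Anchors and Scouts).** *Let $j=m+n$ with $m,n\ge1$, and let $\kappa>0$. Suppose that every $p$ admits $\mu\in\Delta_K$ and a random set $C_0$ of size at most $k-n$ such that*
$$(m+\kappa)\mu\le(m+n/2)\,p,\tag{4}$$
$$\mathbb P(C_0\cap S=\emptyset)\le\big(1-(1+\kappa/m)\mu(S)\big)_+^m\quad\text{for all }S.\tag{5}$$
*Then $V_T\le2j^2K\ln N/(\kappa n)$.*

*Proof.* Define $\nu$ by $n\nu=jp-(m+\kappa)\mu+\kappa\mathsf u$. It has total mass one, and (4) gives $n\nu_a\ge np_a/2+\kappa/K$.

Evaluate $C_0$ and $n$ independent scouts drawn from $\nu$. If $C_0$ misses $S$ and exactly one scout lands in $S$, at $a$, set
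$$g=\frac j{n\nu_a}(e_a-p_a\mathbf 1).$$
Otherwise set $g=0$. Then $\langle p,g\rangle=0$, and every coordinate of $g$ is at most $jK/\kappa$.

Put $\alpha=\mathbb P(C_0\cap S=\emptyset)^{1/m}$, $\beta=1-\nu(S)$ and $Q=\alpha^m\beta^{n-1}$. The update occurs at $a\in S$ with probability $n\nu_aQ$. Therefore
$$\mathbb E\langle\pi,g\rangle=jQ(\delta-z),\qquad\mathbb E\sum_ap_ag_a^2\le2j^2Q|S|/n.$$
We have $f=Q\beta$. If $Q>0$, then (5) gives $m\alpha\le m-(m+\kappa)\mu(S)$. So in all cases,
$$f+Q\big(m\alpha+(n-1)\beta\big)\le Q\big(m-(m+\kappa)\mu(S)+n\beta\big)=Q\Big(j\delta-\frac{\kappa|S|}K\Big).\tag{6}$$
By (3), $f-z^j\le jQ(\delta-z)-Q\kappa|S|/K$. Thus (2) holds with $\eta=\kappa n/(2j^2K)$, and $\eta g_a\le1$. $\square$

We construct $\mu$ by rounding. For an integer $M>K$, give question $a$ exactly $\lfloor Mp_a\rfloor$ tickets. The total number $L$ of tickets lies in $(M-K,M]$. Let $\mu^M$ be the law of the question on a uniform ticket. Then $\mu^M\le\frac M{M-K}p$. On the support of $\mu^M$, both $\mu^M_a$ and $p_a$ are at least $1/M$.

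**Lemma 5.5 (Equal Budgets).** *If $j\le k$ and $k\ge2$, then $V_T\le512K^2\ln N/k$.*

*Proof.* Since $F_j\le F_k$, assume $j=k$. Take $m=\lceil k/2\rceil$, $n=\lfloor k/2\rfloor$, $M=8K$ and $\mu=\mu^M$. As $n\ge m/2$ and $\frac{17}{16}\cdot\frac87<\frac54$, condition (4) holds whenever $\kappa\le m/16$.

For $k\ge3$, let $C_0$ consist of the questions on $m$ tickets drawn without replacement. Using $L/(L-i)\ge1+i/M$ and AM–GM,
$$\mathbb P(C_0\cap S=\emptyset)=\prod_{i=0}^{m-1}\Big(1-\frac{L\mu(S)}{L-i}\Big)_+\le\Big(1-\Big(1+\frac{m-1}{2M}\Big)\mu(S)\Big)_+^m.$$
This is (5) with $\kappa=m(m-1)/(16K)$. The bound follows from Lemma 5.4 and $m(m-1)n\ge k^3/16$.

For $k=2$, take one anchor from $\mu$ and set $\kappa=1/(16K)$. Use the scout and the vector $g$ of Lemma 5.4. When the scout equals the anchor, spend the free evaluation on a fresh draw from $\mu$.

Here $Q=\alpha=1-\mu(S)$, and $\nu_a\ge\kappa$ on the support of $\mu$. Hence
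$$f=\alpha\beta-\mu(S)\sum_{a\notin S}\mu_a\nu_a\le Q\big(\beta-\kappa\mu(S)\big).$$
This gives (6) directly. The rest of that proof yields $V_T\le128K^2\ln N$. $\square$

### 5.4 Proof of Lemma 3.1

Let $O$ contain $m$ independent draws from $\mu$ and, with probability $r$, one further uniform draw. Its miss probability is the right side of the lemma. We will represent $O$ as a random member of a chain of sets, and then round.

**Step 1: nested uniform draws.** Order the questions so that $\mu_1\ge\dots\ge\mu_K$, and put $\mu_{K+1}=0$. Then $\mu$ is a mixture of the uniform laws on $[n]$, with weights $n(\mu_n-\mu_{n+1})$. Condition on the components used by the $m$ draws, and sort them as $n_1\le\dots\le n_m$. It suffices to construct $C$ under this conditioning, with miss probabilities at most those of $O$.

Set $n_{m+1}=K$, $r_i=1$ for $i\le m$, and $r_{m+1}=r$. If $r=0$, omit the last step. Let $O_i$ be the set after step $i$, and let $X_i=|O_i|$.

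Because $O_{i-1}\subseteq[n_i]$, step $i$ adds a new element with conditional probability $r_i(1-X_{i-1}/n_i)$. That element is uniform on $[n_i]\setminus O_{i-1}$. For $i\le m$ we get $\mathbb EX_i\le1+(1-1/K)\mathbb EX_{i-1}$. Therefore $\mathbb E|O|\le D_m+r\le d$.

**Step 2: log-concavity.** We claim that for $i\le m$ and $n\ge n_i$, the sequence
$$q_{i,n}(x)=\mathbb P(X_i=x)\Big/\binom nx$$
is log-concave and supported on an interval. This holds for $i=0$ and every $n$. For $n=n_i$, the transition probabilities give
$$q_{i,n}(x)=\frac xn\big(q_{i-1,n}(x)+q_{i-1,n}(x-1)\big).$$
Replacing $n$ by $n+1$ multiplies the sequence by $(n+1-x)/(n+1)$. Convolution with $(1,1)$ and multiplication by a nonnegative affine sequence both preserve the property, so the claim follows by induction. The support of $X_{m+1}$ is also an interval, since the last step leaves any nonempty set unchanged with positive probability.

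Now fix any step $i\ge1$, and write $n=n_i$ and $q=q_{i-1,n}$. Given $X_i=x$, the odds that step $i$ added an element are
$$\frac{r_ix/n}{1-r_i+r_ix/n}\cdot\frac{q(x-1)}{q(x)}\in[0,\infty].$$
Both factors are nondecreasing in $x$.

**Step 3: nested couplings.** We claim that whenever $x$ and $x+1$ are possible values of $X_i$, the laws of $O_i$ given these two values can be coupled so that the first set lies inside the second.

Use induction on $i$. By Step 2, the indicators $\xi,\xi'$ that step $i$ added an element can be coupled with $\xi\le\xi'$. Given $X_i=x$ and $\xi$, the set $O_{i-1}$ has its law conditional on $X_{i-1}=x-\xi$. This is because the chance of adding an element depends only on the size. There are three cases.

- If $\xi=0$ and $\xi'=1$, the earlier sets have the same law. Take them equal and add the new element to the second.
- If $\xi=\xi'=0$, nest the earlier sets by induction.
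- If $\xi=\xi'=1$, nest the earlier sets by induction and add a uniform new element to the smaller. Add the same element to the larger, unless it is already there, in which case add a fresh uniform new element.

Each case gives the correct marginal laws and preserves inclusion.

**Step 4: rounding.** Gluing these couplings gives a random chain $(B_x)$ in which $B_x$ has the law of $O$ given $|O|=x$. So $O$ has the law of $B_X$, where $X$ is distributed as $|O|$ and is independent of the chain.

Fix the chain and let $y_a=\mathbb P(a\in B_X)$. Then $\sum_ay_a=\mathbb EX\le d$. Because the sets are nested, $B_X$ meets a nonempty $S$ with probability exactly $\max_{a\in S}y_a$.

The polytope $\{y\in[0,1]^K:\sum_ay_a\le d\}$ has integral vertices. Hence some random set $C$ of size at most $d$ has marginals $y$. It meets $S$ with probability at least $\max_{a\in S}y_a$. Averaging over the chain and the components completes the proof. $\square$

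### 5.5 Proof of Theorem 3.2

*Part 1.* Let every proposer be uniform. At each turn, give score one to a uniformly chosen question and zero to the others. The benchmark earns $D_j/K$ per turn, and any agent earns at most $k/K$ in expectation.

*Part 2.* Apply Lemma 3.1 with $m=j$ and $r=0$, and integrate over score thresholds. Each $\pi$ then has a distribution on $k$-sets whose expected best score is at least $F_j(\pi,v)$ for every $v$.

Treat the $k$-sets as arms. Create one expert for each $\omega$ whose coordinates are multiples of $1/T$, and let it recommend the distribution associated with $\pi_t^\omega$. There are at most $(T+1)^N$ experts, and rounding $\omega$ changes $F_j$ by at most $jN/T$.

With $A$ arms, $E$ experts and rewards in $[0,1]$, Exp4 has expected regret $O(\sqrt{AT\ln E})$ against each fixed expert [Auer et al., 2002]. Thus $V_T=O(\sqrt{T\ln T})$ for fixed $K,k,j,N$.

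*Part 3.* For $j=1$, use Lemma 5.3. Otherwise set
$$m=j-1,\quad n=1,\quad r=\min\{1,k-1-D_m\},\quad M=4jK,\quad\kappa=\frac r{KM},$$
and let $\mu=\mu^M$. Condition (4) holds because $(m+\kappa)\frac{4j}{4j-1}\le m+\frac12$.

Take $C_0$ from Lemma 3.1 with $d=k-1$. Condition (5) is immediate if $S=\emptyset$ or $\mu(S)=1$. In every other case $1-\mu(S)\ge1/M$, so
$$\mathbb P(C_0\cap S=\emptyset)^{1/m}\le(1-\mu(S))\Big(1-\frac r{mK}\Big)\le1-\mu(S)-\frac\kappa m.$$
This implies (5). Lemma 5.4 gives $V_T\le8j^3K^3\ln N/r$. $\square$

### 5.6 A Hard Environment

Assume $k<K$. Choose an integer $\ell\ge1$, and put $\varepsilon=K/(2\ell)$. Form $\ell$ disjoint groups of $n=\lfloor N/\ell\rfloor$ proposers. In each group, secretly designate one uniformly random member as *hidden*.

At each turn, every proposer puts all its mass on an independent uniform question. One question $G$ has score one and the others have score zero. With probability $1/2$, $G$ is uniform. Otherwise it is the recommendation of a uniformly chosen hidden proposer.

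These scores arise as entropy reductions. Let the user's features be independent fair bits, and let the correct binary action equal feature $G$. If the agent has not found $G$, the answer to its question and the correct action are independent fair bits. They reveal nothing further about $G$.

**The benchmark.** Let $\omega$ be uniform on the hidden proposers, and let $y=\pi^\omega(G)$. Then $\ell y$ is distributed as the sum of independent $\mathrm{Bin}(\ell-1,1/K)$ and $\mathrm{Ber}(\frac12+\frac1{2K})$ variables. Its variance is at most its mean, so
$$\mathbb Ey=\frac{1+\varepsilon(1-1/K)}K,\qquad\mathbb Ey^2\le\frac{(1+\varepsilon)(1+3\varepsilon)}{K^2}.$$
Let $\Delta=\mathbb E[1-(1-y)^j]-k/K$. From $1-(1-y)^j\ge jy-j^2y^2/2$ we obtain
$$K\Delta\ge j\varepsilon\Big(1-\frac{2+4j+3j\varepsilon}{2K}\Big)-(k-j)-\frac{j^2}{2K}.\tag{7}$$

**The agent.** Let $h(x)=(1+x)\ln(1+x)-x$. We use $h(x)\le x^2$ for $x\ge-1$, and $\frac{x^2}{2+x}\le h(x)\le x\ln(1+x)$ for $x\ge0$. Define
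$$I=\frac{k\,h(2\varepsilon)}{2K^2}\Big(1+\frac{4(1+\varepsilon)}K\Big).$$

**Lemma 5.6 (No Early Advantage).** *Let $0<\xi\le1/12$ and $\ln n\ge7\xi^{-2}\ln^2(1+K)$. At every turn $t\le(1-6\xi)\ln n/I$, every agent has expected score at most $k/K+K^{-5}$.*

*Proof.* Condition on the agent's random seed. Let $C_t$ be the set it would evaluate if all scores it saw at turn $t$ were zero, padded to size $k$. We may assume it observes $G$ when $G\in C_t$, and observes only a miss otherwise. It suffices to show that each hidden proposer recommends a question in $C_t$ with probability at most $k/K+K^{-5}$.

Fix a group and condition on the hidden members of all other groups. Define a reference law $\mathbb Q$ under which $G$ is generated with an unseen uniform question in place of this group's hidden recommendation.

*Information in one turn.* Given the past and the current recommendations, $G=a$ has some $\mathbb Q$-probability $q_a\ge1/(2K)$. If the hidden member recommends $b$, the true probability is
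$$q_a+\frac\varepsilon K\Big(\mathbf 1[a=b]-\frac1K\Big).$$
Let $\rho_b$ be the resulting likelihood ratio of the observation. Then $\rho_b\le1+2\varepsilon\le1+K$.

Consider the conditional expectation $\frac1K\sum_b\mathbb E_{\mathbb Q}h(\rho_b-1)$. It has three contributions.

- Observing $G=b$ contributes at most $kh(2\varepsilon)/(2K^2)$, since $q\,h(x/q)$ decreases in $q$ for $x\ge0$.
- Observing another member of $C_t$ contributes at most $2k\varepsilon^2/K^3$, by $h(x)\le x^2$.
- A miss has reference probability at least $\frac12(1-k/K)$. Its squared change in probability averages to $\frac{\varepsilon^2k}{K^3}(1-k/K)$ over $b$. It therefore contributes at most $2k\varepsilon^2/K^3$.

The total is at most $I$, by the lower bound on $h$.

Set $\beta=\xi/\ln(1+K)\le\xi$. Comparing second derivatives shows that, for $0\le\rho\le1+K$,
$$\rho^{1+\beta}-1-(1+\beta)(\rho-1)\le\beta(1+\beta)(1+K)^\beta h(\rho-1).$$
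So the nonnegative conditional moments $\psi_b=\mathbb E_{\mathbb Q}\rho_b^{1+\beta}-1$ satisfy
$$\frac1K\sum_b\psi_b\le\gamma:=\beta e^{2\xi}I.\tag{8}$$

*Balance of the recommendations.* Let $b_t(i)$ be the recommendation of group member $i$. Let $L_t(i)$ be the likelihood ratio, against $\mathbb Q$, of the hypothesis that $i$ is hidden. Freeze it once it exceeds $\Lambda=n^{1-3\xi}$. It is a $\mathbb Q$-martingale with mean one.

Let $W(i)=0$ if $i$ was frozen before turn $t$. For the other members, let $W(i)=L_{t-1}(i)^s$, where $s\in\{1,1+\beta\}$ is fixed. In either case $\mathbb E_{\mathbb Q}W(i)^2\le\Lambda^{1+2\beta}\le n^{1-\xi}$.

The current recommendations are independent of one another and of these weights. Bounding a maximum by a Euclidean norm gives
$$\mathbb E_{\mathbb Q}\max_b\Big|\frac1n\sum_iW(i)\Big(\mathbf 1[b_t(i)=b]-\frac1K\Big)\Big|\le n^{-\xi/2}\le(1+K)^{-7}=:\zeta.\tag{9}$$
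The maximum over $b$ lets us use this bound even though $C_t$ and $\psi_b$ depend on the current recommendations.

*The hidden member is rarely frozen.* Put $M_t=\mathbb E_{\mathbb Q}\frac1n\sum_iL_t(i)^{1+\beta}$. By (8), and (9) with $s=1+\beta$,
$$M_t-M_{t-1}=\mathbb E_{\mathbb Q}\frac1n\sum_iW(i)\psi_{b_t(i)}\le\gamma(M_{t-1}+K\zeta)\le\gamma(M_{t-1}+1).$$
Hence $M_t\le2e^{\gamma t}$. For the stated range of $t$, we have $\gamma t\le\beta(1-4\xi)\ln n$. By a change of measure, the true probability that the hidden member is frozen by turn $t$ is at most
$$\Lambda^{-\beta}M_t\le2n^{-\beta\xi}\le2\zeta.$$

Finally, apply (9) with $s=1$. The true probability that the hidden member is not yet frozen and recommends a question in $C_t$ is
$$\mathbb E_{\mathbb Q}\frac1n\sum_iW(i)\mathbf 1[b_t(i)\in C_t]\le\frac kK+k\zeta.$$
Since $(k+2)\zeta\le K^{-5}$, the lemma follows. $\square$

Run this environment for $T_0=\lfloor(1-6\xi)\ln n/I\rfloor$ turns, and use zero scores afterwards. Under the hypotheses of the lemma, $I\le3\ln(1+K)\le\xi\ln n$, so $T_0\ge(1-7\xi)\ln n/I$. If $\varepsilon\ge4/K$, then $I\ge K^{-4}$ and $T_0\le K^4\ln N$. Averaging over the hidden members then gives, whenever $\Delta\ge K^{-5}$,
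$$V_T\ge(1-7\xi)\,\frac{\Delta-K^{-5}}I\,\ln n\qquad\text{for all }T\ge K^4\ln N.\tag{10}$$

### 5.7 Proof of Theorem 3.3

*Part 1.* If $k\ge4j$, use Lemma 5.2 with $m=\lfloor k/(2j)\rfloor$. Then $k-mj\ge k/2$ and $m^3\ge k/j$. Also $k^2/K\le k\ln(k/j)$. Together these give $V_T\le12\,\Gamma\ln N$.

If $k<4j$, let $s=\min(k-j,j)$. Then $k\ln(k/j)\le4(k-j)\le12s$, so
$$\Gamma\ge\frac12\min\Big\{\frac{jK}{12s},\frac{K^2}{4k}\Big\},$$
where the first entry is infinite if $s=0$. Use the better of Lemmas 5.3 and 5.5.

*Part 2.* Let $\varepsilon_0=(k-j)/j+k/K$, so that $1/K\le\varepsilon_0\le k/j$. Since $K\ge30k$, the choice $\ell=\lfloor K/(8\varepsilon_0)\rfloor$ gives $1\le\ell\le K^2$ and $4\varepsilon_0\le\varepsilon\le8\varepsilon_0$.

In (7), the bracket is at least $1-15k/K\ge\frac12$. The subtracted terms total at most $j\varepsilon_0\le j\varepsilon/4$. Thus $\Delta\ge j\varepsilon/(4K)\ge K^{-2}$. Moreover,
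$$I\le\frac{4k\varepsilon\ln(1+2\varepsilon)}{K^2},\qquad\ln(1+2\varepsilon)\le16\ln(1+\varepsilon_0)\le16\Big(\ln\frac kj+\frac kK\Big).$$
Hence $\Delta/I\ge\Gamma/256$. Take $\xi=1/12$. For large enough $c$, the assumption $\ln N\ge c\ln^2K$ gives both the hypothesis of Lemma 5.6 and $\ln n\ge\frac12\ln N$. Now (10) proves the claim.

*Part 3.* In this regime $\Gamma\sim jK/(k\ln(k/j))$. The upper bound is Lemma 5.2 with $m=\lfloor k/(j\ln(k/j))\rfloor$.

For the lower bound, choose $w\to\infty$ with $w=o(K/k)$ and $\ln w=o(\ln(k/j))$. Take $\ell=\lfloor jK/(2wk)\rfloor$, so that $\varepsilon\sim wk/j$. Then (7) and the definition of $I$ give
$$\Delta\ge(1-o(1))\frac{j\varepsilon}K,\qquad I\sim\frac{k\varepsilon\ln(k/j)}{K^2}.$$
We also have $\ln n\sim\ln N$. Let $\xi\to0$ slowly enough for Lemma 5.6 to apply. Then (10) gives $V_T\ge(1-o(1))\,\Gamma\ln N$. $\square$

## 6 Other Related Works

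### 6.1 Learning with Probes

The closest model is that of Bhaskara et al. [2023], to whom we owe the idea that keeping the best of several probes can offset the cost of learning. Their benchmark is a single arm. They obtain $O(\ln K)$ regret with two probes and full feedback. When only probed rewards are visible, they obtain $O(K^2)$ for independent stochastic arms with three probes, and $\tilde O(K^{8/3}T^{1/3})$ for correlated arms with four. They leave adversarial bandits open. With probed rewards visible, that problem is our case $j=1$, $N=K$, where Lemma 5.3 gives $16K\ln K$ with two probes.

Falck and Orton [2022] trade larger budgets for smaller regret. Their guarantees against the best set of arms use budgets that grow with the horizon. Chakraborty and Ma [2026] obtain horizon-independent regret for a learner that returns several responses, with demonstrations as feedback. These improvements give the learner more choices than its benchmark. Our bounds also cover equal and smaller budgets, against a benchmark that samples independently.

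### 6.2 Best-of-$k$ Objectives

Pasteris et al. [2024] run exponentiated gradient on the concave objective $F_k$, and our reduction builds on that approach. With $k$ independent draws and no contexts, their regret is $\tilde O(\sqrt{kKT})$. They observe only the value of the chosen set and allow a broader class of rewards. Lemma 5.5 removes the dependence on $T$ by using the individual scores, which Entropy Search computes anyway.

### 6.3 Sources of the Techniques

The weight update follows Exp4 [Auer et al., 2002]. Hiding good experts among random advice is the approach of Ito [2024] and Chase et al. [2025]. Here there are many hidden experts, and the agent's advantage must be shown to be much smaller than the benchmark's.

Comparisons of sampling with and without replacement go back to Hoeffding [1963]. The coupling in Lemma 3.1 is in the spirit of Efron [1965], and Step 2 establishes ultra-log-concavity in the sense of Pemantle [2000]. To our knowledge, the compression lemma, the budget threshold and the minimax rate are new.
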